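\documentclass{article}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}

\newcommand{\T}[1]{\ensuremath{\bar{#1}}}
\newcommand{\semijoin}{\ensuremath{\ltimes}}
\newcommand{\dbschema}{\ensuremath{\mathbf{S}}}
\newcommand{\SAeq}{\ensuremath{\mathrm{SA}^{=}}}
\newcommand{\SAneq}{\ensuremath{\mathrm{SA}^{\neq}}}
\newcommand{\AC}{\ensuremath{\mathrm{AC}^0}}
\newcommand{\Z}{\mathbb{Z}}
\DeclareMathOperator{\step}{step}
\DeclareMathOperator{\Ans}{Ans}
\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\nxt}{next}
\DeclareMathOperator{\near}{near}
\DeclareMathOperator{\fold}{fold}
\DeclareMathOperator{\tup}{tup}
\DeclareMathOperator{\name}{name}

\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

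\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\begin{document}

\title{The semijoin algebra and constant-depth circuits}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
  We prove that a Boolean query on nonempty finite databases is
  expressible in the semijoin algebra with equality conditions, or
  equivalently in the guarded fragment, if and only if it is invariant
  under guarded bisimulation and lies in nonuniform \AC. The same holds
  for queries that return guarded tuples, and relations may have any
  arity. This extends Otto's characterization of the guarded fragment
  from first-order logic to first-order logic with arbitrary built-in
  predicates. The proof rests on a new circuit lower bound and needs no
  acyclic covers. The characterization fails for circuits of depth
  $O(\log^* n)$, and its analogue fails for semijoins with
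  nonequalities.
\end{abstract}

\section{Introduction}
\label{sec:introduction}

A semijoin only removes tuples from a relation, so a query plan that
uses semijoins in place of joins never builds a large intermediate
result. This is the basis of the efficient evaluation of acyclic
queries~\cite{BFMY83,Yannakakis81}, and it makes it worthwhile to know
exactly which queries have such a plan.

Leinders, Tyszkiewicz and Van den Bussche~\cite{LTV04} studied this
question for the semijoin algebra, which has the operators of the
relational algebra with the semijoin in place of the join. They showed
that the version \SAeq, whose semijoin conditions are conjunctions of
equalities, corresponds to the guarded fragment (GF) of first-order
logic~\cite{AvBN98}; see also~\cite{LMTV05}. So there are two obstacles
to expressing a query in \SAeq. The query may distinguish two databases
that are guarded bisimilar, as transitivity does. Or it may be too hard
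to compute, as reachability is: every \SAeq{} query lies in \AC, the
class of queries with circuits of polynomial size and constant depth.
Are there any other obstacles?

For first-order queries there are none. Over arbitrary structures, this
is a theorem of Andr\'eka, van Benthem and N\'emeti~\cite{AvBN98}, which
generalizes van Benthem's theorem for modal logic. Over finite
structures, Rosen~\cite{Rosen97} proved the modal theorem, and
Otto~\cite{Otto04} proved the guarded theorem for relations of arity at
most two. Higher arities remained open until Otto~\cite{Otto12}
constructed finite hypergraph covers without short cycles from highly
acyclic groups.

These theorems do not allow built-in predicates, such as the order and
arithmetic that every database system offers. An order already
increases the power of first-order logic, even for queries that do not
depend on it~\cite[Exercise 17.27]{AHV95}, and arbitrary predicates
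yield all of \AC~\cite{Immerman99}. There are locality theorems for such
extensions~\cite{AMSS12,GS00}, but they do not answer our question.
From arity three on, a sequence of semijoins can travel arbitrarily far
while it holds on to one element, and so never leave a neighbourhood of
radius one.

We will show that the two obstacles are the only ones. On nonempty
finite databases over any schema, a query that returns guarded tuples,
and in particular a Boolean query, is expressible in \SAeq{} if and only
if it is invariant under guarded bisimulation and lies in \AC\
(Theorem~\ref{thm:main}). For invariant queries, joins, order,
arithmetic and nonuniform advice thus add nothing to equality
semijoins. More generally, two invariant queries that can be separated
in \AC{} can be separated in \SAeq. We will also show that the
characterization fails for depth $O(\log^* n)$, and that it has no
analogue for the semijoin game with nonequalities of~\cite{LTV04}.

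The proof starts from two databases $A$ and $B$ that are equivalent for
many rounds of the bisimulation game. From a scrambled encoding of a
bit, we build a database that is fully bisimilar to $A$ if the bit is
$0$, and to $B$ if it is $1$. A circuit that tells these cases apart
would decode the bit, and we prove that no small circuit can. The
encoding has to be made for the purpose. While one element is held
fixed, copies of the bit are being decoded around it; when the element
is released, these partly decoded copies must be carried along, without
the database becoming too large for the lower bound to apply.

The idea of deriving a preservation theorem from a circuit lower bound
comes from Rossman~\cite{Rossman16}, who used it for homomorphisms.
Naming the elements of a finite cover by bounded histories is an idea
of Rosati, developed by B\'ar\'any, Gottlob and Otto~\cite{BGO14}. Each
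level of our encoding is a generalized addressing
function~\cite{BGKL03}, and the levels are removed by random
restrictions, as in the depth hierarchy theorems of
Sipser~\cite{Sipser83} and H\aa stad~\cite{Hastad86} and the lower bound
for small-distance connectivity in~\cite{COST16}.

\section{Preliminaries}
\label{sec:preliminaries}

In this section, we fix our terminology on queries, bisimulations and
circuits.

We write $[n]$ for $\{1,\ldots,n\}$. Throughout, $\dbschema$ is a finite
schema whose relation names have arities between $1$ and $w$, where
$w\geq 2$.

\textbf{Proviso.} Every database is finite and stores at least one
tuple. Its \emph{elements} are the values that occur in its tuples, and
quantifiers range over these.

A set of elements is \emph{guarded} if its members occur together in
one stored tuple. A tuple is guarded if the set of its entries is; so
the empty tuple is guarded. A \emph{$k$-ary query} $\Phi$ assigns to
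each database $D$ a set $\Phi(D)$ of guarded $k$-tuples. The case $k=0$
gives all Boolean queries.

\begin{definition}[Semijoin algebra]
  The expressions of \SAeq{} are built from relation names by union,
  difference, projection on a list of columns, selection by a Boolean
  combination of equalities, and the semijoin
  \[
  E_1\semijoin_\theta E_2 := \{\T{a}\in E_1 \mid
  \theta(\T{a},\T{b}) \text{ for some } \T{b}\in E_2\},
  \]
  where $\theta$ is a conjunction of equalities $x_i=y_j$. In \SAneq,
  the condition $\theta$ may be any Boolean combination of equalities.
\end{definition}

GF is first-order logic with quantification restricted to the form
$\exists\T{y}\,(\alpha\land\varphi)$, where $\alpha$ is an atom that
contains all free variables of $\varphi$.

\begin{theorem}[\cite{LMTV05,LTV04}]\label{thm:LTV}
  A query is expressible in \SAeq{} if and only if it returns the
  guarded tuples that satisfy some fixed GF formula.
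\end{theorem}

\begin{definition}[Guarded bisimulation]
  A guarded bisimulation between $A$ and $B$ is a nonempty set
  $\mathcal{F}$ of partial isomorphisms from guarded sets of $A$ to
  guarded sets of $B$, with the following property. For every
  $f\in\mathcal{F}$ and every guarded set $Y$ of $A$, some
  $g\in\mathcal{F}$ has domain $Y$ and agrees with $f$ where both are
  defined; and the same holds for the inverse maps and the guarded sets
  of $B$. We write $(A,\T{a})\sim(B,\T{b})$ if a member of a guarded
  bisimulation maps $\T{a}$ to $\T{b}$. A query $\Phi$ is
  \emph{invariant} if $(A,\T{a})\sim(B,\T{b})$ implies
  $\T{a}\in\Phi(A)\Leftrightarrow\T{b}\in\Phi(B)$.
\end{definition}

GF formulas are invariant~\cite{AvBN98}, and hence so are \SAeq{}
queries.

We also need finite approximations of $\sim$. Consider guarded tuples
of length at most $w$, each taken together with its database. An
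\emph{extension} of a tuple $p$ of length less than $w$ is a guarded
tuple obtained by appending one entry to $p$. Entries may be repeated,
so an extension always exists. Put $p\equiv_0p'$ if $p$ and $p'$ have
the same length and satisfy the same atomic formulas, equalities
included. Put $p\equiv_{r+1}p'$ if
\begin{enumerate}
\item $p\equiv_rp'$, and this remains true when the same positions are
  deleted from both; and
\item every extension of either tuple is $\equiv_r$-equivalent to some
  extension of the other.
\end{enumerate}

\begin{lemma}\label{lem:types}
  The relation $\equiv_r$ has finitely many classes. Each class is
  defined, among the guarded tuples, by a GF formula.
\end{lemma}
\begin{proof}
  By induction on $r$. It suffices to express that $\T{x}$ has an
  extension $\T{x}z$ in a class defined by $\varphi$. The class fixes
  the equalities among the entries, so we may state these and identify
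  equal variables. What remains is a finite disjunction of formulas
  $\exists\T{y}\,(\alpha\land\varphi)$. Here $\alpha$ ranges over the
  relational atoms that contain the remaining variables of $\T{x}z$,
  and $\T{y}$ lists the variables of $\alpha$ outside $\T{x}$.
\end{proof}

A \emph{circuit} has AND and OR gates of unbounded fan-in, and
negations at its inputs. Its size is the number of gates. A database
\emph{on $[n]$} is one whose set of elements is $[n]$; it is given to a
circuit by one bit for each possible fact $R(\T{x})$.

\begin{definition}[\AC]
  A $k$-ary query $\Phi$ is in \AC{} if there are $d$ and $c$ such that,
  for all large $n$ and all $\T{x}\in[n]^k$, some circuit of depth at
  most $d$ and size at most $n^c$ decides whether $\T{x}\in\Phi(X)$, for
  the databases $X$ on $[n]$.
\end{definition}

No uniformity is required. A query defined by a first-order formula
with any built-in predicates is in \AC: quantifiers become gates, and
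built-in atoms become constants.

\section{A relay for a hidden bit}
\label{sec:relay}

In this section, we describe the encoding, which we call a relay. It
carries copies of a bit through a sequence of steps. A copy enters as a
star, travels in hidden form as a token, and comes out as a plain bit
after a bounded number of steps.

The relay has $L$ levels, and level $j$ has two positive integer
parameters $k_j$ and $N_j$. We put $g_1:=1$, $b_1:=w$, and
\[
G_j:=\big((k_j+1)g_j\big)^w,\qquad g_{j+1}:=G_jg_j,\qquad
b_{j+1}:=b_j^{G_j+1},\qquad e_j:=5(2b_{j+1}+1).
\]
These four numbers depend only on $w$ and $k_1,\ldots,k_j$. Given an
integer $N$, we put
\[
N_L:=N,\qquad N_{j-1}:=N_j^{e_j}\quad(j=L,\ldots,1).
\]
Only $N$ will tend to infinity. ``Bounded'' and $O(\cdot)$ refer to
constants that do not depend on $N$.

First, we describe the timing of the steps. A \emph{schedule} is a
finite word $i_1i_2\cdots$ over $[w]$, and its positions are called
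\emph{moments}. For moments $t<t'$, we write $t\to t'$ if all letters
strictly between them are larger than $i_t$. A \emph{chain} is a
sequence of moments linked by arrows. A \emph{$g$-chain} is a sequence
of moments in which each is linked to the next by a chain of at least
one and at most $g$ arrows.

A \emph{label} is a tuple $\lambda=(\lambda_1,\ldots,\lambda_L)$ of sets
$\lambda_j\subseteq\Z_{k_j}$ of size at most $w$. Let $\tau_i(t)$ be the
number of occurrences of $i$ among the first $t$ letters. The label of
moment $t$ is given by
\[
\lambda_j(t):=\{\lfloor\tau_i(t)/g_j\rfloor \bmod k_j\mid i\in[w]\}.
\]

\begin{lemma}\label{lem:fair}
  Along any $g_j$-chain of $G_j$ moments, the sets $\lambda_j(t)$ cover
  $\Z_{k_j}$.
\end{lemma}
\begin{proof}
  Let $M=(k_j+1)g_j$. A word of length at least $M^w$ over $w$ ordered
  letters has a segment whose least letter occurs in it at least $M$
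  times. Indeed, if the first letter of the alphabet occurs fewer than
  $M$ times, then some segment of length $M^{w-1}$ avoids it, and we use
  induction on $w$.

  Fill in the given $g_j$-chain to a chain. Apply the observation to
  the letters at the moments of this chain, and let $i$ be the least
  letter of the resulting segment. Every letter of the schedule that
  is skipped by an arrow of the segment is larger than $i$. So, along
  the segment, $\tau_i$ grows by at most one at each arrow, and it
  takes $M$ consecutive values. These values include $k_j$ consecutive
  blocks of the form $\{ag_j,\ldots,ag_j+g_j-1\}$. Each block is taken on
  at least $g_j$ consecutive moments of the chain. One of these moments
  $t$ belongs to the given $g_j$-chain, and $\lambda_j(t)$ contains
  $a\bmod k_j$.
\end{proof}

\begin{definition}[Relay]
  We define tokens, oracles and steps of level $j$, for
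  $j=L+1,\ldots,1$. At each level, a \emph{$j$-request} is a pair
  $Q=(\lambda,u)$ of a label and a list of $j$-tokens and stars $\star$.
  A $j$-oracle $y$ determines an \emph{answer} $\step_j^y(Q)$, which is
  a list of $j$-tokens and bits of the same length as $u$. The finite
  set of answers to $Q$ under all $j$-oracles is denoted by $\Ans(Q)$.

  There are no $(L+1)$-tokens. An $(L+1)$-oracle is a bit $\beta$, and
  it answers a request by replacing each star by $\beta$.

  Let $j\leq L$. A \emph{$j$-ticket} is a triple $(Q,I,\sigma)$, where
  $Q$ is a $(j+1)$-request, $I\subseteq\Z_{k_j}$ and
  $\sigma\in\Z_{N_j}$. A \emph{$j$-token} $(Q,I,\sigma,p)$ is a ticket
  together with a position $p$ in the list of $Q$. A \emph{$j$-oracle}
  assigns to each $(j+1)$-request $Q$
  \[
  \text{\emph{shares} } a_{Q,i}\in\Z_{N_j}\ (i\in\Z_{k_j})
  \quad\text{and a \emph{table} } T_Q:\Z_{N_j}\to\Ans(Q).
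  \]
  The \emph{address} of $Q$ is $\alpha_Q:=\sum_ia_{Q,i}$. The answer to
  a $j$-request $(\lambda,u)$ is obtained from $u$ in three phases.
  \begin{enumerate}
  \item \emph{Read.} Each ticket $(Q,I,\sigma)$ becomes
    $(Q,\,I\cup\lambda_j,\,\sigma+\sum_{i\in\lambda_j-I}a_{Q,i})$.
  \item \emph{Open.} Each token of the form $(Q,\Z_{k_j},\sigma,p)$ is
    replaced by the $p$-th entry of $T_Q(\sigma)$, which is a
    $(j+1)$-token or a bit.
  \item \emph{Wrap.} Let $u'$ be the sublist of all stars and
    $(j+1)$-tokens, and let $Q'=(\lambda,u')$. The $p$-th member of this
    sublist is replaced by the token $(Q',\emptyset,0,p)$.
  \end{enumerate}
\end{definition}

A sequence $(y_j,\ldots,y_{L+1})$ of oracles of consecutive levels, with
$y_{L+1}=\beta$, is \emph{consistent} if every table holds the true
answer at its address. That is, for $j\leq i\leq L$ and every
$(i+1)$-request $Q$, the oracle $y_i$ has
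$T_Q(\alpha_Q)=\step_{i+1}^{y_{i+1}}(Q)$. The other table entries are
unconstrained.

Given a consistent sequence, every list entry has a \emph{value} in
$\{0,1\}$. A star has value $\beta$, and a bit is its own value. A token
$(Q,I,\sigma,p)$ has the value of the $p$-th entry of
\[
T_Q\Big(\sigma+\sum_{i\notin I}a_{Q,i}\Big).
\]
This applies to all tokens, whether or not $\sigma$ is the sum of the
shares indexed by $I$. We write $\val(u)$ for the list of values of $u$.

\begin{lemma}\label{lem:value}
  Under a consistent sequence, the answer $v$ to any request
  $(\lambda,u)$ satisfies $\val(v)=\val(u)$.
\end{lemma}
\begin{proof}
  By downward induction on the level. Level $L+1$ is clear. Reading
  and opening preserve values by definition. A new token
  $(Q',\emptyset,0,p)$ has the value of the $p$-th entry of
  $T_{Q'}(\alpha_{Q'})$. That list is the true answer to $Q'$, so by
  induction this is the value of the $p$-th entry of $u'$.
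\end{proof}

We now single out the requests that can arise along a schedule.

\begin{definition}[Derivation]
  A \emph{$j$-derivation} for a schedule is a finite rooted tree in
  which every node has a moment $t$, a $j$-request $Q=(\lambda(t),u)$,
  and an answer from $\Ans(Q)$, such that:
  \begin{enumerate}
  \item the node has at most $b_j$ children, and the moment of each
    child is linked to $t$ by a chain of at least one and at most $g_j$
    arrows;
  \item the list $u$ consists, in some specified order, of one star and
    all token occurrences in the answers of the children.
  \end{enumerate}
  A $j$-request is \emph{admissible} if it occurs at the root of a
  $j$-derivation.
\end{definition}

Different nodes may use different oracles, so admissibility does not
depend on an oracle. Since steps preserve positions, we can follow each
star up the tree until it becomes a bit. Put $K_{L+1}:=0$ and
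$K_j:=G_j(K_{j+1}+1)$.

\begin{lemma}\label{lem:derivation}
  The following hold in every $j$-derivation.
  \begin{enumerate}
  \item If $j\leq L$, then each request and each answer has at most
    $b_{j+1}$ different $j$-tickets, and the $(j+1)$-requests in these
    tickets are admissible.
  \item The star of a node $\mu$ of depth at least $K_j$ becomes a bit
    in the answer of a node at distance at most $K_j$ above $\mu$.
  \end{enumerate}
\end{lemma}
\begin{proof}
  By downward induction on $j$; the case $j=L+1$ is clear. Let
  $j\leq L$. In its wrap phase, each node $\mu$ creates one ticket,
  with a request $Q_\mu$. The tokens created there travel up the tree
  together, and keep a common ticket until they are opened. By
  Lemma~\ref{lem:fair}, they are opened at an ancestor $\nxt(\mu)$ at
  distance between $1$ and $G_j$, unless the tree ends first. Hence all
  tickets at a node $\nu$ were created at distance at most $G_j$ below
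  $\nu$. There are at most $b_j^{G_j+1}=b_{j+1}$ such nodes.

  Fix a node $\nu$. The nodes from which $\nu$ is reached by iterating
  $\nxt$ form a tree with root $\nu$ and parent function $\nxt$. Give
  each node $\mu$ of this tree its old moment, the request $Q_\mu$, and
  as its answer the table entry with which its tokens are opened. For
  $\nu$ itself, take any member of $\Ans(Q_\nu)$. The list of $Q_\mu$
  consists of the star of $\mu$ and the $(j+1)$-tokens in the answers of
  its new children. There are at most $b_{j+1}$ of these children, and
  their moments are linked to that of $\mu$ by at most
  $G_jg_j=g_{j+1}$ arrows. So the new tree is a $(j+1)$-derivation, and
  $Q_\nu$ is admissible. This proves (1).

  For (2), note that $\nu=\nxt^{K_{j+1}+1}(\mu)$ exists. By induction,
  in the new tree with root $\nu$, the star of $\mu$ becomes a bit in
  the answer of $\nxt^r(\mu)$ for some $r\leq K_{j+1}$. In the original
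  tree, this bit appears in the open phase of $\nxt^{r+1}(\mu)$, at
  distance at most $K_j$ from $\mu$.
\end{proof}

\begin{lemma}\label{lem:count}
  Let $1\leq j\leq L+1$. Admissible $j$-requests have bounded length.
  For large $N$, there are at most $N_{j-1}^{1/5}$ of them, and together
  they have at most $N_{j-1}^{1/5}$ possible answers.
\end{lemma}
\begin{proof}
  By Lemma~\ref{lem:derivation}(2), the entries of the request at the
  root come from the stars of nodes of depth at most $K_j$. This bounds
  the length.

  We count by downward induction. At level $L+1$, the list is a single
  star, so both numbers are bounded. For $j\leq L$, there are by
  induction $O(N_j^2)$ tickets with an admissible request. By
  Lemma~\ref{lem:derivation}(1), an admissible $j$-request, or an answer
  to one, is determined by at most $b_{j+1}$ such tickets and a bounded
  amount of further data. So both numbers are $O(N_j^{2b_{j+1}})$,
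  whereas $N_{j-1}^{1/5}=N_j^{2b_{j+1}+1}$.
\end{proof}

\section{A lower bound for the relay}
\label{sec:lowerbound}

In this section, we show that a small circuit cannot recover $\beta$,
even when it is given the answers to all admissible requests of level
$1$.

We need a switching lemma for restrictions that leave one entry of each
table free. Its proof adapts Razborov's encoding
argument~\cite{Razborov95} for H\aa stad's lemma~\cite{Hastad86}.

\begin{lemma}\label{lem:switch}
  Consider finitely many variables, each with at most $M$ possible
  values, divided into blocks of size $H$. Let $f$ be a disjunction of
  terms, each of which prescribes the values of at most $W$ variables.
  Choose an assignment $x$, and one \emph{free} variable in each block,
  uniformly and independently. Fix all other variables according to $x$.
  If $\gamma:=2WM^2/H\leq 1/2$ and $s\geq1$, then, except with probability
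  at most $2\gamma^s$, the restricted function has a decision tree of
  depth less than $s$.
\end{lemma}
\begin{proof}
  Order the terms, and consider the following decision tree. In each
  round, take the first term that is not falsified by the values known
  so far. If there is none, output $0$. If all its variables are known,
  output $1$. Otherwise, query all its unknown variables.

  Suppose that some path makes at least $s$ queries, say $m$. Let
  $C_1,C_2,\ldots$ be the terms of the rounds in which it makes queries,
  and let $V_1,V_2,\ldots$ be the disjoint sets of variables queried in
  these rounds. Obtain $x'$ from $x$ by giving each $V_i$ the values that
  $C_i$ prescribes. For each of the $m$ variables, record its position
  in its term, whether it is the last of its round, its value on the
  path, and its value in $x$. There are at most $(2WM^2)^m$ such records.

  From $x'$ and the record, we can recover the $m$ variables and $x$.
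  Indeed, $C_1$ is the first term that $x'$ satisfies, and the record
  then gives $V_1$. After we give $V_1$ its values on the path, $C_2$ is
  the first satisfied term, and so on. The $m$ recovered variables must
  all be free, which is the case for a fraction at most $H^{-m}$ of the
  choices of free variables. Summing over $x'$, the records and $m$, we
  bound the probability by $\sum_{m\geq s}\gamma^m\leq2\gamma^s$.
\end{proof}

Call a Boolean function of a $j$-oracle $y$ \emph{$h$-simple} if it has
a decision tree of depth at most $h$ in which every question asks for
$\step_j^y(Q)$, for some admissible $j$-request $Q$.

\begin{proposition}\label{prop:hard}
  For all $w\geq2$ and all positive integers $d,c,h$, one can compute
  $L$ and $k_1,\ldots,k_L$ such that the following holds for large $N$.
  No circuit of depth at most $d$ and size at most $N_0^c$, whose inputs
  are any number of $h$-simple functions of $y_1$, outputs $\beta$ on all
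  consistent sequences $(y_1,\ldots,y_L,\beta)$.
\end{proposition}
\begin{proof}
  Let $L=d+1$, $h_1=h$ and $c_0=c$. For $j=1,\ldots,L$, put
  \[
  k_j:=wh_j+1,\qquad c_j:=c_{j-1}e_j,\qquad s_j:=2c_j+2,\qquad
  h_{j+1}:=k_js_j.
  \]
  This is not circular, because $e_j$ depends only on $w$ and
  $k_1,\ldots,k_j$. We have $N_0^c=N_j^{c_j}$ and
  $h_{j+1}\geq h_jb_{j+1}$.

  Fix $j\leq L$. Let $\rho$ be a random $j$-oracle, in which the shares
  and table entries of the admissible $(j+1)$-requests are chosen
  uniformly and independently, and the rest is fixed arbitrarily. For a
  $(j+1)$-oracle $y$, let $\rho[y]$ be the result of overwriting
  $T_Q(\alpha_Q)$ by $\step_{j+1}^y(Q)$, for every $Q$. Putting $\rho[y]$
  in front of a consistent sequence that starts with $y$ gives a
  consistent sequence.

  \emph{Claim.} Let $f$ be a disjunction or a conjunction of
  $h_j$-simple functions of a $j$-oracle, and let $s\geq1$. Except with
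  probability at most $k_jN_j^{-s/2}$, the function
  $y\mapsto f(\rho[y])$ is $k_j(s-1)$-simple.

  By negation, it suffices to treat a disjunction. Then $f$ is the
  disjunction of the accepting paths of the decision trees. Each path
  prescribes the answers to at most $h_j$ admissible requests. The sets
  $\lambda_j$ of these requests together have at most $wh_j<k_j$
  members, so they miss some $i\in\Z_{k_j}$. Grouping the paths by a
  missing index, we write $f=\bigvee_if_i$, where no path of $f_i$ reads
  a share with index $i$.

  Fix $i$, and condition on all shares with other indices. By
  Lemma~\ref{lem:derivation}(1), each path of $f_i$ is now a condition
  on at most $W=h_jb_{j+1}$ fixed table entries of admissible requests.
  So $f_i$ is a disjunction of terms with at most $W$ variables, the
  variables being the table entries. Because the shares with index $i$
  are still random, the addresses are uniform, and independent of each
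  other and of the tables. We can therefore apply
  Lemma~\ref{lem:switch}, with the tables as blocks and the entries at
  the addresses as free variables. Here $H=N_j$, and $M\leq N_j^{1/5}$ by
  Lemma~\ref{lem:count}. Except with probability at most
  $2(2WN_j^{-3/5})^s\leq N_j^{-s/2}$, we get a decision tree of depth at
  most $s-1$ on the free entries. In $\rho[y]$, these entries are the
  answers of $y$ to admissible requests. Running the $k_j$ trees one
  after the other proves the claim.

  Now suppose that a circuit as in the statement exists. We show, for
  $j=1,\ldots,L$, that $\beta$ is computed on all consistent sequences
  $(y_j,\ldots,y_L,\beta)$ by a circuit of depth at most $d+1-j$ and size
  at most $N_0^c$, whose inputs are $h_j$-simple functions of $y_j$.

  Given such a circuit for $j<L$, apply the claim with $s=s_j$ to each
  gate that is fed by inputs only. The total failure probability is at
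  most $N_j^{c_j}k_jN_j^{-c_j-1}<1$. Choose $\rho$ for which no gate
  fails, and substitute $y_j=\rho[y_{j+1}]$. All these gates become
  $h_{j+1}$-simple. So do the old inputs, since each of them reads at
  most $h_jb_{j+1}$ table entries along any path. This lowers the depth
  by one.

  For $j=L$, we find that $\beta$ is computed by a single $h_L$-simple
  function $f$ of $y_L$. By the claim with $s=1$, there is a $\rho$ for
  which $f(\rho[\beta])$ does not depend on $\beta$. But
  $(\rho[\beta],\beta)$ is consistent for both values of $\beta$, a
  contradiction.
\end{proof}

\section{Databases that circuits cannot tell apart}
\label{sec:databases}

In this section, we turn a relay into a database.

Fix a relay, and put $K:=K_1$ and $\ell:=(K+1)(w+1)$. Let $A_0$ and
$A_1$ be databases with disjoint sets of elements. Let $\T{a}_0$ and
$\T{a}_1$ be guarded tuples in them, each with $k\geq0$ distinct entries,
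such that $\T{a}_0\equiv_\ell\T{a}_1$. We write $P_j$ for the set of
guarded $j$-tuples of $A_0$ and of $A_1$. The two empty tuples are kept
apart, as $\varepsilon_0$ and $\varepsilon_1$. Note that
$\varepsilon_0\equiv_{\ell-1}\varepsilon_1$.

We first need a way of choosing extensions that respects all the
relations $\equiv_r$ at once.

\begin{lemma}\label{lem:near}
  One can assign to all $p\in P_j$ and $q\in P_{j+1}$, for $j<w$, an
  extension $\near(p,q)$ of $p$ such that:
  \begin{enumerate}
  \item if $q$ is an extension of $p$, then $\near(p,q)=q$;
  \item if $r\leq\ell$, $p\equiv_{r+1}p'$ and $q\equiv_rq'$, then
    $\near(p,q)\equiv_r\near(p',q')$.
  \end{enumerate}
\end{lemma}
\begin{proof}
  Order the classes of each $\equiv_r$ linearly, and add a least element
  $\bot$. Give each extension $z$ of $p$ the key
  $(\kappa_0,\ldots,\kappa_\ell)$, where $\kappa_r$ is $\bot$ if
  $z\equiv_rq$, and the $\equiv_r$-class of $z$ otherwise. Let
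  $\near(p,q)$ be an extension with the lexicographically least key,
  taking $q$ itself if possible. This gives (1).

  The entries $\kappa_0,\ldots,\kappa_r$ of the least key depend only on
  the $\equiv_r$-class of $q$ and on the set of $\equiv_r$-classes of
  extensions of $p$. Together with the class of $q$, they determine the
  $\equiv_r$-class of $\near(p,q)$. This gives (2).
\end{proof}

For $p_0\in P_0$ and $q_j\in P_j$, let $\fold(p_0,q_1,\ldots,q_m):=p_m$,
where $p_j:=\near(p_{j-1},q_j)$. This is a guarded tuple in the database
of $p_0$. Since $m\leq w$, Lemma~\ref{lem:near} gives, for
$r+w\leq\ell$:
\begin{equation}\label{eq:fold}
  \text{$\fold$ maps $\equiv_{r+w}$-equivalent arguments to
    $\equiv_r$-equivalent results.}
\end{equation}

\begin{definition}[States and moves]
  A \emph{state} of length $m\leq w$ is a sequence $s$ of
  \emph{registers} $(u_1,\varphi_1),\ldots,(u_m,\varphi_m)$, where $u_j$ is
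  a list of $1$-tokens and $\varphi_j:\{0,1\}^{|u_j|}\to P_j$. We write
  $s|j$ for its prefix of length $j$, and $u_s$ for the list
  $\star\,u_1\cdots u_m$. On bit lists of the same length as $u_s$, we
  define
  \[
  F_s(b\,\omega_1\cdots\omega_m):=
  \fold\big(\varepsilon_b,\varphi_1(\omega_1),\ldots,
  \varphi_m(\omega_m)\big).
  \]
  There are two kinds of moves from $s$.
  \begin{enumerate}
  \item \emph{Push $q$}, for $m<w$ and $q\in P_{m+1}$. This appends a
    register with the empty list and the constant function $q$.
  \item \emph{Drop $i$}, for $i\in[m]$, with a label $\lambda$ and an
    answer $v\in\Ans(\lambda,u_s)$. Let $u'$ be the list of tokens in
    $v$, and let $v[\omega]$ be the result of writing the bits $\omega$
    in their places. The new state has length $m-1$. It keeps the
    registers $1,\ldots,i-1$. For $i\leq j<m$, its register $j$ is
    $(u',\varphi'_j)$, where $\varphi'_j(\omega)$ is obtained from
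    $F_s(v[\omega])$ by deleting entry $i$ and then keeping the first $j$
    entries.
  \end{enumerate}
\end{definition}

All our schedules will begin with the letter $1$. The answer to the
$1$-request $(\lambda(1),\star)$ is a single token $u_0$, which does not
depend on the oracle. The \emph{start state} $s_0$ has length $k$. Its
register $j$ is $(u_0,\varphi_j)$, where $\varphi_j(b)$ consists of the
first $j$ entries of $\T{a}_b$.

A \emph{play} is a finite sequence of moves from $s_0$. Its schedule is
the letter $1$ followed by the indices of its drops. Each drop must use
the label of its moment, but it may use any answer. A state is
\emph{reachable} if some play leads to it. These notions do not depend
on an oracle.

\begin{lemma}\label{lem:reach}
  The request of every drop in a play is admissible. For every
  reachable state $s$, all values of $F_s$ are $\equiv_0$-equivalent.
\end{lemma}
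\begin{proof}
  We associate a $1$-derivation with each moment of the play. Moment
  $1$ gets a single node. Consider a drop at moment $t$, and a register
  $j$ that it reads. Either this register comes from a push and has no
  tokens, or it holds the tokens of the answer at an earlier moment
  $t'$ with $i_{t'}\leq j$. In the second case, no drop with index at
  most $j$ has occurred in between, so $t'\to t$. For each of these at
  most $w$ registers, take a copy of the derivation of $t'$, and put
  these copies below a new root. This is a derivation of the request at
  $t$.

  Define the \emph{age} of a list entry as the number of steps that it
  has undergone, so that a star has age $0$. By
  Lemma~\ref{lem:derivation}(2), every token in a reachable state has
  age at most $K$. Let $r(a):=\ell-1-a(w+1)$, so that $r(K)=w$. We claim
  that for every register $(u,\varphi)$ of the play, flipping the
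  argument of $\varphi$ that belongs to a token of age $a$ preserves the
  $\equiv_{r(a)}$-class of the value.

  This holds for the start state and for pushed registers. In a drop
  from $s$, a new token of age $a+1\leq K$ comes from an entry of $u_s$
  of age $a$. Flipping the corresponding argument of $F_s$ changes one
  argument of $\fold$ within its $\equiv_{r(a)}$-class. For a token, this
  is the induction hypothesis, and for the star it holds because
  $\varepsilon_0\equiv_{\ell-1}\varepsilon_1$. By~\eqref{eq:fold}, the
  value of $F_s$ stays in its $\equiv_{r(a)-w}$-class. Deleting entries
  lowers the index by one more, to $r(a+1)$. This proves the claim.

  So, for reachable $s$, each argument of $\fold$ in the definition of
  $F_s$ ranges within a single $\equiv_w$-class. Now
  apply~\eqref{eq:fold} with $r=0$.
\end{proof}

We call this common $\equiv_0$-class the \emph{type} of $s$. A state is
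\emph{proper} if it is reachable and its type says that the entries are
distinct. The start state is proper, because
$F_{s_0}(0\cdots0)=\T{a}_0$.

Let $U$ be the set of nonempty prefixes of proper states. It is
nonempty: if $k=0$, any push from $s_0$ gives a proper state. By
Lemmas~\ref{lem:count} and~\ref{lem:reach}, only $O(N_0^{1/5})$ lists
occur in reachable states, and each has a bounded number of functions
$\varphi$. Hence $|U|\leq N_0^w$ for large $N$. For $n\geq N_0^w$, we
fix a surjection $\name:[n]\to U$ with $\name(j)=s_0|j$ for $j\leq k$.

\begin{proposition}\label{prop:database}
  For each consistent sequence $y=(y_1,\ldots,y_L,\beta)$, there is a
  database $X_y$ on $[n]$ such that:
  \begin{enumerate}
  \item $(X_y,(1,\ldots,k))\sim(A_\beta,\T{a}_\beta)$;
  \item for each possible fact, its presence in $X_y$ is given by a
    fixed disjunction of $w^2$-simple functions of $y_1$.
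  \end{enumerate}
\end{proposition}
\begin{proof}
  For any state $s$, let $\tup(s):=F_s(\val(u_s))$. This is a guarded
  tuple of $A_\beta$, and $\tup(s|j)$ consists of its first $j$ entries.
  Call $(s,i,\lambda)$ \emph{legal} if $s$ is proper and some play makes
  drop $i$ from $s$ with label $\lambda$. For every proper $s$ and every
  position $i$ in it, some label is legal. Let $\delta(s,i,\lambda)$ be
  the result of this drop with the true answer
  $v=\step_1^{y_1}(\lambda,u_s)$. We have:
  \begin{itemize}
  \item[(a)] $\tup(s_0)=\T{a}_\beta$;
  \item[(b)] pushing an extension $q$ of $\tup(s)$ gives a state $s'$
    with $\tup(s')=q$;
  \item[(c)] $\tup(\delta(s,i,\lambda))$ is $\tup(s)$ without entry $i$.
  \end{itemize}
  All three use Lemma~\ref{lem:near}(1). For (a), note that
  $\val(u_0)=\beta$ by Lemma~\ref{lem:value}. For (c), the same lemma
  gives $v[\val(u')]=\val(u_s)$. So the new registers supply $\fold$ with
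  the successive prefixes of the shortened tuple, while its first $i-1$
  steps are unchanged. In particular, $\delta(s,i,\lambda)$ is proper.

  For $z,z'\in U$, write $z\rhd z'$ if
  \[
  z=s|j\quad\text{and}\quad z'=\delta(s,i,\lambda)|(j-1)
  \]
  for some legal $(s,i,\lambda)$ and some position $j>i$ of $s$. By (c),
  $\tup(z)$ and $\tup(z')$ then have the same last entry. A \emph{lift} of
  a proper state $s$ of length $m$ is a tuple $\T{x}\in[n]^m$ such that,
  for each $j$, a possibly empty $\rhd$-path leads from $\name(x_j)$ to
  $s|j$. We define $X_y$ by putting on each lift of each proper state all
  the relational facts that the type of this state prescribes.

  Let $\chi(x)$ be the last entry of $\tup(\name(x))$. Then $\chi$ maps
  each lift of $s$ to $\tup(s)$, whose entries are distinct and satisfy
  the type of $s$. So $\chi$ is a homomorphism from $X_y$ to $A_\beta$.
  Since every fact on $\tup(s)$ has been put on the lift, $\chi$ is also a
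  partial isomorphism on each lift. We claim:
  \begin{itemize}
  \item[($*$)] For every lift $\T{x}$ and every guarded set $Y$ of
    $A_\beta$, there is a lift that $\chi$ maps onto $Y$ and that contains
    all $x_j$ with $\chi(x_j)\in Y$.
  \end{itemize}
  Indeed, if $\T{x}$ is a lift of $s$ and $(s,i,\lambda)$ is legal, then
  $\T{x}$ without entry $i$ is a lift of $\delta(s,i,\lambda)$: the paths
  for positions before $i$ stay the same, and those for later positions
  get one more link. In this way we remove, one by one, the entries
  whose images are outside $Y$. Next, we add the missing members of $Y$
  by pushes. By (b), each push gives a proper state $s'$, and appending
  any $x$ with $\name(x)=s'$ gives a lift of $s'$. This proves ($*$).

  Apply ($*$) to the set of entries of a stored tuple that contains the
  image of $\T{x}$. It follows that every lift is guarded in $X_y$.
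  Every $x\in[n]$ belongs to a lift, so $X_y$ is a database on $[n]$.
  Conversely, every guarded set of $X_y$ lies within a lift. The
  restrictions of $\chi$ to guarded sets are therefore partial
  isomorphisms onto guarded sets. They agree with each other, and ($*$)
  gives the condition on their inverses. So they form a guarded
  bisimulation. Since $(1,\ldots,k)$ is a lift of $s_0$, (a) gives (1).

  For (2), a fact is present if and only if it is witnessed by a proper
  state, a lift, and at most $w$ paths, each with fewer than $w$ links.
  A link is witnessed by a legal triple $(s,i,\lambda)$ and an answer $v$.
  The only parts of such a witness that depend on $y$ are at most $w^2$
  conditions $\step_1^{y_1}(\lambda,u_s)=v$, and their requests are
  admissible by Lemma~\ref{lem:reach}.
\end{proof}

Putting the two propositions together gives the result of this section.

\begin{theorem}\label{thm:hard}
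  From $w$, $d$ and $c$, one can compute a number $\ell$ with the
  following property. Let $\T{a}_0$ and $\T{a}_1$ be guarded tuples of
  $k$ distinct elements in $A_0$ and $A_1$, with
  $\T{a}_0\equiv_\ell\T{a}_1$. Then, for all large $n$, there is no
  circuit of depth at most $d$ and size at most $n^c$ that, for both
  $\beta\in\{0,1\}$, outputs $\beta$ on every database $X$ on $[n]$ with
  $(X,(1,\ldots,k))\sim(A_\beta,\T{a}_\beta)$.
\end{theorem}
\begin{proof}
  Take the relay of Proposition~\ref{prop:hard} for depth $d+1$,
  exponent $c'=(w+1)(c+w+1)$ and $h=w^2$, and define $\ell$ as above. It
  does not depend on $N$, $A_0$ or $A_1$. Given a large $n$, choose the
  largest $N$ with $N_0^w\leq n$. Since $N_0$ is a fixed power of $N$, we
  also have $n\leq N_0^{w+1}$.

  Suppose that the circuit exists, and feed it $X_y$. By
  Proposition~\ref{prop:database}(1), it outputs $\beta$ for all
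  consistent $y$. By Proposition~\ref{prop:database}(2), each input bit,
  and each negated input bit, is computed by one gate from $w^2$-simple
  functions. The combined circuit has depth at most $d+1$ and size at
  most $n^c+2|\dbschema|n^w\leq N_0^{c'}$. This contradicts
  Proposition~\ref{prop:hard}.
\end{proof}

\section{Semijoin algebra versus \AC}
\label{sec:SAvsAC}

In this section, we derive the characterization, starting with its
separation form. The circuits in the next theorem need not compute an
invariant query; they may even distinguish isomorphic databases.

\begin{theorem}\label{thm:separation}
  Let $\Phi_0$ and $\Phi_1$ be invariant $k$-ary queries. Suppose that
  there are $d$ and $c$ such that, for infinitely many $n$ and all
  $\T{x}\in[n]^k$, some circuit of depth at most $d$ and size at most
  $n^c$ accepts the databases $X$ on $[n]$ with $\T{x}\in\Phi_1(X)$ and
  rejects those with $\T{x}\in\Phi_0(X)$. Then there is an \SAeq{}
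  expression $E$ such that, for every database $D$,
  \[
  \Phi_1(D)\subseteq E(D)\quad\text{and}\quad
  E(D)\cap\Phi_0(D)=\emptyset.
  \]
\end{theorem}
\begin{proof}
  Take $\ell$ from Theorem~\ref{thm:hard}. Call two guarded $k$-tuples
  \emph{alike} if they satisfy the same equalities and become
  $\equiv_\ell$-equivalent when repeated entries are removed. By
  Lemma~\ref{lem:types}, this relation has finitely many classes, each
  defined by a GF formula.

  No class contains both a tuple of some $\Phi_0(A_0)$ and a tuple of
  some $\Phi_1(A_1)$. Otherwise, let $\T{x}$ be the tuple with the same
  equalities whose distinct entries are $1,2,\ldots$ in this order. By
  invariance, the circuits for $\T{x}$ would contradict
  Theorem~\ref{thm:hard}. So the union of the classes that meet $\Phi_1$
  separates the two queries, and it is expressible in \SAeq{} by
  Theorem~\ref{thm:LTV}.
\end{proof}

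\begin{theorem}\label{thm:main}
  A query that returns guarded tuples of nonempty finite databases is
  expressible in \SAeq{} if and only if it is invariant under guarded
  bisimulation and lies in \AC.
\end{theorem}
\begin{proof}
  An \SAeq{} query is invariant and first-order. For the converse,
  apply Theorem~\ref{thm:separation} to the query and its complement
  within the guarded tuples.
\end{proof}

Since built-in predicates do not lead outside \AC, a single pair of
bisimilar databases always suffices to prove inexpressibility:

\begin{corollary}\label{cor:builtin}
  Let $\Phi$ be a query that returns guarded tuples and is expressible
  in the relational algebra with arbitrary built-in predicates. If
  $\Phi$ is not expressible in \SAeq, then there are finite
  $(A,\T{a})\sim(B,\T{b})$ with $\T{a}\in\Phi(A)$ and
  $\T{b}\notin\Phi(B)$.
\end{corollary}

This applies in particular to the semijoin algebra of~\cite{LTV04} over
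any vocabulary $\Omega$ of predicates, and to order-invariant
first-order logic. The case without built-in predicates is Otto's
theorem~\cite{Otto12}; structures with isolated elements are covered by
storing their universe in an additional unary relation.

The theorem also applies to recursive queries. Guarded fixpoint logic
is invariant under guarded bisimulation~\cite{GHO02}, which gives:

\begin{corollary}
  A sentence of guarded fixpoint logic defines a query in \AC{} if and
  only if it is equivalent to a GF sentence on nonempty finite
  databases.
\end{corollary}

\section{Impact of depth and of nonequalities}
\label{sec:impact}

In this section, we look at two possible extensions of
Theorem~\ref{thm:main}, and show that both fail. The first is to let the
depth of the circuits grow very slowly.

\begin{proposition}
  Over one binary relation, there is an invariant Boolean query that has
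  nonuniform circuits of polynomial size and depth $O(\log^*n)$, but is
  not expressible in \SAeq.
\end{proposition}
\begin{proof}
  Let $V_0=\emptyset$, and let $V_{i+1}$ be the power set of $V_i$. Say
  that an element $a$ \emph{represents} a set $x\in V_i$ if every
  successor of $a$ represents a member of $x$, and every member of $x$ is
  represented by a successor of $a$. For fixed $x$, this is a GF
  property. By induction, an element represents at most one set.

  Let $m(D)$ be the largest $i$ such that all members of $V_i$ are
  represented in $D$. Bisimilar databases have the same value of $m$. On
  $n$ elements, only the $V_i$ with $|V_i|\leq n$ matter. There are
  $O(\log^*n)$ of these, and each takes a bounded number of layers of
  polynomial size. So, for every $J\subseteq\{2,3,\ldots\}$, the query
  ``$m(D)\in J$'' is invariant and has the required circuits. Since
  $m(V_i,\ni)=i$ for $i\geq2$, these queries are all different. There are
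  uncountably many of them, and only countably many expressions.
\end{proof}

The second extension is to allow nonequalities. By~\cite{LTV04}, the
duplicator wins the infinite semijoin game over $\Omega=\{=\}$ on two
databases if and only if they agree on all Boolean \SAneq{} queries. In
contrast to Corollary~\ref{cor:builtin}, one pair of databases does not
always suffice for this game, even for first-order queries.

\begin{proposition}
  Over three binary relations, there is a Boolean first-order query that
  is not expressible in \SAneq, although it agrees on any two finite
  databases on which the duplicator wins the infinite semijoin game.
\end{proposition}
\begin{proof}
  Let $\mathcal{K}$ be the class of databases with relations $O$, $S$ and
  $R$, in which $O$ is a strict linear order of all elements, there are
  at least two elements, and $S$ is the successor relation of $O$. Put
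  \[
  E_1:=\pi_1(S)-\pi_2(S),\qquad
  E_{i+1}:=\pi_2(S\semijoin_{x_1=y_1}E_i).
  \]
  In a database $D\in\mathcal{K}$ with $n$ elements, $E_i$ returns the
  $i$-th element. Emptiness tests of \SAneq{} expressions can say that
  $E_1,\ldots,E_n$ are nonempty and partition the elements, and that
  each $E_i\semijoin_{x_1\neq y_1}E_i$ is empty. They can also say which
  relations hold between $E_i$ and $E_j$. Hence every database that
  agrees with $D$ on all Boolean \SAneq{} queries is isomorphic to $D$.
  So every query of the form ``$D\in\mathcal{K}$ and $D\models\psi$'' has
  the stated invariance.

  Rossman~\cite{Rossman08} proved that for every $m$, some first-order
  sentence is not equivalent on finite ordered graphs to any sentence
  with $m$ variables. Take such a sentence $\psi$, over $O$ and $R$, for
  $m=4$. Over our schema, every tuple computed by an \SAneq{} expression
  has at most two distinct entries. A semijoin thus involves at most
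  four, and every Boolean \SAneq{} query can be written with four
  variables. On $\mathcal{K}$, the relation $S$ is definable from $O$ with
  three variables, and graphs with fewer than two vertices can be
  treated separately. So an \SAneq{} expression for our query would give
  a four-variable equivalent of $\psi$.
\end{proof}

\end{document}
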